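\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{The Optimal Frugality Ratio for Crowdsourcing\\ a Whole Set of Tasks Truthfully}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcer needs $m$ different tasks completed. Each user can complete a verifiable subset of at most $\Delta$ tasks at a private cost. Following Zhao, Ma and Liu, we call a truthful mechanism \emph{$\alpha$-frugal} if it completes every task and pays no more than the minimum true cost of completing every task $\alpha$ times. They treated identical tasks and left this covering problem open. We show that its optimal offline frugality ratio is $(1+o(1))\ln\Delta$. The ratio is attained on every bid vector by a deterministic mechanism. It cannot be improved by randomized mechanisms that always complete the tasks and are truthful and frugal only in expectation. When the users cover disks in the plane or intervals on a line, the optimal offline ratio is $\Theta(\log\log m)$, so constant frugality fails even for intervals. Neither offline mechanism is claimed to run in polynomial time. For users who arrive online at independent uniform times, we give a polynomial-time mechanism that is truthful in costs and in arrival and departure times. With probability $1-\delta$ it completes all tasks at frugality ratio $O(\log(m/\delta))$. For $\delta<1/5$ this order is optimal among universally truthful online mechanisms.
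\end{abstract}

\section{Introduction}
In mobile crowd sensing, a crowdsourcer pays smartphone users to take measurements. Tasks are tied to places and times, so each user can help with only some of them, and a noise map or a traffic report is complete only when all of them are done. The users' costs are private. How much must the crowdsourcer pay to get the whole job done truthfully?

The payment cannot be compared with the cost of the cheapest solution, because a cheap user with no cheap competitor must be paid a lot. Zhao, Ma and Liu \cite{ZML} proposed a way around this, which they called \emph{realistic frugality}. It compares the payment for a job with the minimum true cost of a job $\alpha$ times as large. They sought a constant $\alpha$ for identical tasks. Their closing open problem asks for frugal mechanisms when users can do different subsets of the tasks and all tasks are required. We take a job $\alpha$ times as large to mean that each task is done by $\alpha$ different users, and write $\OPT_\alpha$ for its minimum cost. The ratio $\alpha$ then measures how much competition per task makes up for not knowing the costs.

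Standard auctions need a great deal of competition.

\begin{example}
There are $\alpha-1\ge1$ users of cost $1$ who can each do all $m$ tasks. For every task there is also a user of cost $0$ who can do only that task. Then $\OPT_\alpha=\alpha-1$. Both the VCG auction and the greedy set cover auction hire the $m$ specialists and pay each of them $1$. Neither is $\alpha$-frugal unless $\alpha>m$.
\end{example}

We determine how much competition is needed. Our main result is that, offline, the optimal ratio for users with at most $\Delta$ tasks each satisfies
\[
\ln\Delta-2\ln\ln\Delta-3\;<\;\alpha\;\le\;\ln\Delta+O\big((\ln\Delta)^{3/4}\big)
\]
for large $\Delta$. The upper bound needs no prior, budget, bound on costs or large-market assumption, and it does not depend on the numbers of users and tasks. We also find the optimal order of the ratio for geometric sensing ranges and for online arrivals at uniformly random times. Table \ref{tab} summarizes the results. To our knowledge, none of these ratios was known even in order of magnitude.

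\begin{table}[h]
\centering
\caption{The three mechanisms and the lower bounds for their models.}
\label{tab}
\begin{tabular}{llllll}
\hline
Mechanism & Model & Guarantee holds & Polynomial time & Frugality ratio & Lower bound\\
\hline
Cover-DM & offline, general sets & always & not claimed & $(1+o(1))\ln\Delta$ & $(1-o(1))\ln\Delta$\\
Disk-DM & offline, disks or intervals & always & not claimed & $O(\log\log m)$ & $\Omega(\log\log m)$\\
Cover-OM & online, general sets & with probability $1-\delta$ & yes & $O(\log(m/\delta))$ & $\Omega(\log(m/\delta))$ for $\delta<1/5$\\
\hline
\end{tabular}
\end{table}

The main difficulty is that a task has only about $\ln\Delta$ relevant users. Each of them can move its price, and none can be spared as a sample. Cover-DM first caps the users' costs in a way that the remaining users cannot manipulate. It then maximizes a potential in which the marginal value of covering a task is roughly the reciprocal of a binomial probability. This choice makes the premiums of the winners cancel against the costs of the losers, task by task. Finally, the Lov\'asz local lemma rounds the fractional outcome for all bid vectors at once.

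Section \ref{sec:model} defines the problem. Sections \ref{sec:general}, \ref{sec:disk} and \ref{sec:online} present the three mechanisms, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:related} discusses earlier work and the ideas taken from it. Section \ref{sec:concl} concludes.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{System Model}
There are tasks $j=1,\dots,m$ and users $\mathcal U=\{1,\dots,n\}$. User $i$ can complete a set $S_i$ of tasks at a private total cost $c_i\ge0$, and submits a bid $b_i\ge0$. As in \cite{ZML}, a user cannot misreport what it is able to do. A winner paid $p_i$ has utility $p_i-c_i$, and a loser receives nothing.

Let $N_j=\{i:j\in S_i\}$, and let $\Delta\ge2$ be an upper bound on all $|S_i|$. For a vector $x$ we write $x(V)=\sum_{i\in V}x_i$. A set $V$ of users is a \emph{$k$-cover} if $|V\cap N_j|\ge k$ for all $j$, and a \emph{cover} is a $1$-cover. A \emph{fractional $k$-cover} is a vector $x\in[0,1]^n$ with $x(N_j)\ge k$ for all $j$. The minimum cost of a $k$-cover is $\OPT_k(c)$.

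\subsection{User Model}
In the \emph{general set model} the sets $S_i$ are arbitrary. In the \emph{disk model} the tasks are points in the plane and each $S_i$ consists of the points in some disk. Intervals on a line are a special case.

In the \emph{offline model} all bids are available together. In the \emph{online model} the mechanism initially knows only the tasks and a deadline $T$. An adversary fixes the users, their sets and their costs. The arrival times $a_i$ are independent and uniform on $[0,T]$, and the departure times $d_i\in[a_i,T]$ are arbitrary. A user may report any times with $a_i\le\hat a_i\le\hat d_i\le d_i$, and must receive an irrevocable decision by time $\hat d_i$.

\subsection{Design Objective}
All our mechanisms are \emph{individually rational}, meaning that an honest user has nonnegative utility, and \emph{truthful}, meaning that honesty is a dominant strategy. A randomized mechanism is \emph{universally truthful} if it has both properties for every outcome of its coins and of the arrival times.

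\begin{definition}
Let $\alpha$ be a positive integer. The following requirements apply to every instance that has an $\alpha$-cover and to every cost vector $c$.
\begin{itemize}
\item A truthful, individually rational mechanism is \emph{$\alpha$-frugal} if its winners form a cover and its total payment is at most $\OPT_\alpha(c)$.
\item A randomized mechanism is \emph{$\alpha$-frugal in expectation} if it is truthful and individually rational in expectation, always selects a cover, and has expected total payment at most $\OPT_\alpha(c)$.
\item A universally truthful online mechanism is \emph{$(\alpha,\delta)$-frugal} if, with probability at least $1-\delta$, it selects a cover and pays at most $\OPT_\alpha(c)$.
\end{itemize}
\end{definition}
Each requirement becomes weaker as $\alpha$ grows. The \emph{optimal frugality ratio} of a model is the least $\alpha$ that can be achieved in it.

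An allocation rule is \emph{monotone} if a winner still wins after lowering its bid. A winner's \emph{critical bid} is the supremum of its winning bids, the other bids being fixed. Both offline mechanisms pay critical bids.

\begin{proposition}[\cite{Myerson}]
\label{prop:myerson}
A monotone rule with finite critical bids is truthful and individually rational when each winner is paid its critical bid. Conversely, suppose a mechanism is truthful and individually rational in expectation for costs in $[0,1]$. If a user with cost $y$ wins with probability $x(y)$, then its expected payment at cost $c$ is at least $c\,x(c)+\int_c^1x(y)\,dy$.
\end{proposition}

\section{Offline Mechanism under General Set Model}
\label{sec:general}
\subsection{Mechanism Design}
Put
\[
t=\lceil\sqrt{\ln\Delta}\,\rceil,\qquad R=\Delta^{2/t},\qquad \alpha=k+t+1,\qquad \Gamma=2\alpha^2R,
\]
where $k$ is the least integer above a sufficiently large absolute constant such that
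\begin{equation}
\label{eq:k}
\ln(\Delta\Gamma)\le k-34k^{3/4}.
\end{equation}
Since $\ln R\le2\sqrt{\ln\Delta}$, we have $\alpha=\ln\Delta+O((\ln\Delta)^{3/4})$.

The mechanism \emph{Cover-DM} has four steps. The first two each produce a set $V$ of candidates with \emph{caps} $h_i\ge b_i$. To \emph{designate $k'$ users per task} in a $k'$-cover $V$ means to let $V_j$ be the $k'$ lowest-numbered users of $V\cap N_j$ and to put $\lambda_j=\max_{i\in V_j}h_i$. Each user lies in at most $\Delta$ of the sets $V_j$, so
\begin{equation}
\label{eq:lambda}
\sum_j\lambda_j\le\Delta\,h(V).
\end{equation}

\textbf{Step 1 (pruning).} Let $V$ be an $(\alpha-1)$-cover of least total bid, with ties broken by a fixed order on sets. Call task $j$ \emph{tight} if $|V\cap N_j|=\alpha-1$. For a tight task let $\mu_j$ be the lowest bid in $N_j\setminus V$, which is nonempty because an $\alpha$-cover exists. For $i\in V$ let $h_i$ be the sum of $\mu_j$ over the tight tasks $j\in S_i$.

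\textbf{Step 2 (tightening the caps).} Designate $\alpha-1=k+t$ users per task. For $W\subseteq V$ put
\[
Q(W)=\sum_j\lambda_j\sum_{u=0}^{|W\cap V_j|-1}f_u,\qquad\text{where } f_u=\min\{1,R^{k-1-u}\}.
\]
Let $V'$ maximize $Q(W)-b(W)$, with ties broken by a fixed order that prefers larger sets. For $i\in V'$ put $h'_i=Q(V')-Q(V'\setminus\{i\})$. Lemma \ref{lem:step2} will show that $V'$ is a $k$-cover.

\textbf{Step 3 (fractional allocation).} Rename $(V',h')$ as $(V,h)$. Hire the candidates with cap $0$, and delete them and their tasks. Designate $k$ users per remaining task. Put
\[
q=1-\frac1e,\qquad \varepsilon=k^{-1/4},\qquad \theta=\frac1{e-1}+18\varepsilon\le 1,\qquad \gamma=\frac{\varepsilon}{k\Delta\Gamma}.
\]
Define weights $g_0,\dots,g_{k-1}$ by $g_{k-1}=\gamma$ and
\begin{equation}
\label{eq:g}
\frac{g_{u-1}}{g_u}=\min\Big\{\frac1\varepsilon,\ \max\Big\{1,\frac{k-u}{\theta u}\Big\}\Big\},\qquad 1\le u\le k-1.
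\end{equation}
For $z\in(0,1]^V$, imagine that each user $i$ is rejected independently with probability $z_i$. Let $U_j$ be the number of users of $V_j$ that are not rejected, and let $U_j^{-i}$ be the same count for $V_j\setminus\{i\}$. Put
\[
F(z)=\sum_j\lambda_j\,\E\Big[\sum_{u=0}^{U_j-1}g_u\Big],\qquad
\rho_i(z)=\sum_{j:\,i\in V_j}\lambda_j\,\E\big[g_{U_j^{-i}}\big].
\]
The function $F$ is affine in $z_i$ with slope $-\rho_i(z)$, and $\rho_i(z)$ does not depend on $z_i$.

A \emph{grid vector} is a vector $v$ with $v_i\in\{h_i(1+\varepsilon)^{-r}:r=0,\dots,k^2-1\}$ for all $i\in V$. For each grid vector fix a maximizer $z(v)\in(0,1]^V$ of
\[
\Psi_v(z)=F(z)+\sum_{i\in V}v_iH(z_i),\qquad\text{where } H(\zeta)=q\ln(e^\zeta-1).
\]
A maximizer exists because $v_i>0$ and $H(\zeta)\to-\infty$ as $\zeta\to0$.

\textbf{Step 4 (rounding).} A \emph{line} is a pair $(i,v_{-i})$ consisting of a user and grid values for all other users. Each line has a threshold $\omega(i,v_{-i})\in[0,1)$. The thresholds depend only on $(V,h)$ and are supplied by Lemma \ref{lem:round}. Round the bids up to the least grid vector $v\ge b$, and hire user $i$ if $z_i(v)\le\omega(i,v_{-i})$.

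Each winner is paid its critical bid for the four steps taken together.

\subsection{Mechanism Analysis}
A \emph{filter} is a rule that maps the bids to a set $V$ and caps $h_i\ge b_i$ for $i\in V$, such that $(V,h)$ does not change when a member of $V$ lowers its bid. This adds caps to the bid-independent pruning of \cite{CEGP,KSM}. In this section $B=\OPT_\alpha(b)$.

\begin{lemma}
\label{lem:compose}
Suppose a filter is followed by a rule that sees only $(V,h)$ and the bids in $V$, and that is monotone on $\prod_{i\in V}[0,h_i]$ for each $(V,h)$. Then the combined rule is monotone. A winner's critical bid is at most its critical bid in the second rule.
\end{lemma}
\begin{proof}
If $i$ wins with some bid, then $(V,h)$ is the same at that bid and at all lower bids. Both claims follow.
\end{proof}

\begin{lemma}
\label{lem:step1}
For any $\alpha\ge2$, Step 1 is a filter with $b(V)\le B$, $\max_ih_i\le\Delta B$ and $h(V)\le\alpha\Delta B$.
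\end{lemma}
\begin{proof}
Replace $i\in V$ by the users that attain $\mu_j$ for the tight tasks $j\in S_i$. The result is an $(\alpha-1)$-cover, so $b_i\le h_i$. If a member of $V$ lowers its bid, then $V$ stays optimal and no new set becomes optimal. The caps depend only on $V$ and on bids outside $V$. Hence Step 1 is a filter.

Clearly $b(V)\le B$. For each tight task $j$, an optimal $\alpha$-cover contains a user of $N_j\setminus V$, whose bid is at least $\mu_j$. Each user serves at most $\Delta$ tasks, so $\sum_{j\text{ tight}}\mu_j\le\Delta B$. This bounds every $h_i$. It also bounds $h(V)$, because each $\mu_j$ appears in $\alpha-1$ caps.
\end{proof}

\begin{lemma}
\label{lem:step2}
Steps 1 and 2 together form a filter. The set $V'$ is a $k$-cover with $b(V')\le B$ and $h'(V')\le\Gamma B$.
\end{lemma}
\begin{proof}
Optimality of $V'$ gives $b_i\le h'_i$ for $i\in V'$. If such a user lowers its bid, then $(V,h)$, $Q$ and $V'$ are unchanged, and hence so is $h'$. Also $b(V')\le b(V)\le B$.

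Let $u_j=|V'\cap V_j|$. By optimality and the tie-breaking rule, each $i\in V\setminus V'$ satisfies
\begin{equation}
\label{eq:loser}
b_i>\sum_{j:\,i\in V_j}\lambda_jf_{u_j}.
\end{equation}
If $u_j<k$, then $f_{u_j}=1$, and a user $i\in V_j\setminus V'$ would have $b_i>\lambda_j\ge h_i$. This is impossible, so $V'$ is a $k$-cover.

We have $h'(V')=\sum_j\lambda_ju_jf_{u_j-1}$. If $u_j<k+t$, then $u_jf_{u_j-1}\le\alpha R\,(k+t-u_j)f_{u_j}$. By summing \eqref{eq:loser}, these tasks contribute at most $\alpha RB$. If $u_j=k+t$, then $f_{u_j-1}=R^{-t}=\Delta^{-2}$. By \eqref{eq:lambda} and Lemma \ref{lem:step1}, these tasks contribute at most $\alpha\Delta^{-2}\cdot\alpha\Delta^2B$. The total is at most $(\alpha R+\alpha^2)B\le\Gamma B$.
\end{proof}

From now on $(V,h)$, $V_j$ and $\lambda_j$ are those of Step 3. The weights were chosen for the following three properties.

\begin{lemma}
\label{lem:weights}
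\emph{(a)} $g_u\le g_{u-1}\le g_u/\varepsilon$ for $1\le u<k$.

\emph{(b)} $\theta u\,g_{u-1}\le(k-u)g_u+k\gamma$ for $0\le u\le k$, where a term with coefficient zero is read as zero.

\emph{(c)} $g_0\ge k^5$.
\end{lemma}
The proof is in Appendix A.

Put $\varphi(\zeta)=1/H'(\zeta)=(1-e^{-\zeta})/q$. This function is increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $\zeta\le\varphi(\zeta)\le1$ on $[0,1]$. Differentiating in $z_i$ shows that every maximizer $z$ of $\Psi_v$ satisfies
\begin{equation}
\label{eq:foc}
\rho_i(z)\,\varphi(z_i)\le v_i,\qquad\text{with equality if }z_i<1.
\end{equation}
For a fixed price $\rho_i$, this is the logarithmic allocation rule of Anari, Goel and Nikzad \cite{AGN}. Here a user can change its own price through the other users' allocations. The next lemma shows that this influence only helps the crowdsourcer.

\begin{lemma}
\label{lem:mono}
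Let the grid vectors $v$ and $v'$ differ only in that $v_i<v'_i$. Put $z=z(v)$ and $z'=z(v')$. Then $z_i\le z'_i$. If $z'_i<1$, then $v'_i\le\rho_i(z)\varphi(z'_i)$.
\end{lemma}
\begin{proof}
Adding $\Psi_v(z)\ge\Psi_v(z')$ and $\Psi_{v'}(z')\ge\Psi_{v'}(z)$ gives $(v'_i-v_i)(H(z'_i)-H(z_i))\ge0$. So $z_i\le z'_i$. Next add
\[
\Psi_v(z)\ge\Psi_v(z_i,z'_{-i})\qquad\text{and}\qquad\Psi_{v'}(z')\ge\Psi_{v'}(z'_i,z_{-i}).
\]
All terms in $H$ cancel, leaving $(\rho_i(z)-\rho_i(z'))(z'_i-z_i)\ge0$. If $z_i<z'_i<1$, then \eqref{eq:foc} gives $v'_i=\rho_i(z')\varphi(z'_i)\le\rho_i(z)\varphi(z'_i)$. If $z_i=z'_i<1$, then the two displayed inequalities add up to an equality, so both are equalities. Thus $z$ also maximizes $\Psi_{v'}$, and \eqref{eq:foc} gives $v'_i=\rho_i(z)\varphi(z'_i)$.
\end{proof}

In particular, Step 4 is monotone for every choice of thresholds. For a grid vector $v$, write $z=z(v)$ and $\rho_i=\rho_i(z)$, and put
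\[
X=\sum_i\rho_i(1-z_i),\qquad Z=\sum_i\rho_iz_i,\qquad P=X+Z=\sum_i\rho_i.
\]

\begin{lemma}
\label{lem:prices}
For every grid vector $v$ and every $i\in V$:

\emph{(a)} $Z\le v(V)$ and $\theta X\le Z+\varepsilon h(V)/\Gamma$;

\emph{(b)} $\rho_i\le P/(\varepsilon k)$;

\emph{(c)} $\sum_{j:\,i\in V_j}\prod_{l\in V_j}z_l\le k^{-5}$.
\end{lemma}
\begin{proof}
(a) By \eqref{eq:foc}, $\rho_iz_i\le\rho_i\varphi(z_i)\le v_i$, which gives $Z\le v(V)$. Grouping terms by task gives
\[
X=\sum_j\lambda_j\E[U_j\,g_{U_j-1}],\qquad Z=\sum_j\lambda_j\E[(k-U_j)\,g_{U_j}].
\]
By Lemma \ref{lem:weights}(b) and \eqref{eq:lambda}, $\theta X-Z\le k\gamma\Delta h(V)=\varepsilon h(V)/\Gamma$.

(b) For $i,l\in V_j$, the counts $U_j^{-i}$ and $U_j^{-l}$ differ by at most one. So $g_{U_j^{-l}}\ge\varepsilon g_{U_j^{-i}}$ by Lemma \ref{lem:weights}(a). Multiply by $\lambda_j$, take expectations, and sum over the $k$ users $l\in V_j$ and the tasks with $i\in V_j$. This gives $P\ge\varepsilon k\rho_i$.

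(c) Keep only the outcomes $U_j^{-i}=0$ in $\rho_i$, and use $\lambda_j\ge h_i\ge v_i$. Then
\[
v_i\ge\rho_iz_i\ge v_i\,g_0\sum_{j:\,i\in V_j}\prod_{l\in V_j}z_l.
\]
Since $v_i>0$, Lemma \ref{lem:weights}(c) finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:round}
For each $(V,h)$ there are thresholds with the following property. For every $b\in\prod_{i\in V}[0,h_i]$, the winners of Steps 3 and 4 form a cover, and their critical bids in these two steps sum to at most $\max\{b(V),h(V)/\Gamma\}$.
\end{lemma}
The proof is in Appendix B. By Lemma \ref{lem:step2} this maximum is at most $B$. Lemmas \ref{lem:compose}, \ref{lem:step2}, \ref{lem:mono} and \ref{lem:round} and Proposition \ref{prop:myerson} therefore give the main theorem.

\begin{theorem}
\label{thm:general}
In the offline general set model, Cover-DM is deterministic, truthful, individually rational and $\alpha$-frugal, with $\alpha=\ln\Delta+O((\ln\Delta)^{3/4})$.
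\end{theorem}

\section{Offline Mechanism under Disk Model}
\label{sec:disk}
A disk may contain all $m$ tasks, so Theorem \ref{thm:general} gives only $O(\log m)$ in the disk model. To do better we use two known facts.

\begin{proposition}
\label{prop:disk}
There are absolute constants $C_1,C_2\ge1$ such that in the disk model:

\emph{(a)} \cite{Sharir,CGKS} For every set $V$ of users and every $l\ge1$, at most $C_1l|V|$ distinct sets $N_j\cap V$ have $l$ elements.

\emph{(b)} \cite{BP} For every integer $k\ge1$ and every fractional $k$-cover $x$, $\OPT_k(c)\le C_2\sum_ic_ix_i$.
\end{proposition}

\subsection{Mechanism Design}
Assume $m\ge4$. Put $k=\lceil\log_2\log_2m\rceil+2$ and $s_l=32\cdot2^{2^{l-1}}$. Thus $s_1=64$, $s_{l+1}=s_l^2/32$ and $s_k\ge m^2$. The mechanism \emph{Disk-DM} has three steps.

\textbf{Step 1 (pruning).} Run Step 1 of Cover-DM with $k+1$ in place of $\alpha$. This gives a $k$-cover $V$ with caps $h$.

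\textbf{Step 2 (building a forest).} Order $V$ from last to first, without looking at the bids. If $V'$ is the set of users not yet placed, the last free position goes to a user of $V'$ who, for every $l$, lies in at most $2C_1l^4$ distinct sets $N_j\cap V'$ of size $l$.

For each task, list the first $k$ users of $N_j\cap V$ in this order. The distinct nonempty prefixes of these lists are the nodes of a forest. The depth of a node is its length, its children are its extensions by one user, and its \emph{owner} is its last user. Every leaf has depth $k$.

\textbf{Step 3 (offers).} Give each node $x$ an offer $o(x)$ and a weight $w(x)$, starting from the leaves. Let $i$ be the owner of $x$. At a leaf put $o(x)=w(x)=h_i$. At depth $l<k$ put
\[
o(x)=\frac1{s_l}\sum_{y\text{ child of }x}w(y),\qquad w(x)=o(x)+s_lb_i.
\]
Call $x$ \emph{open} if $b_i\le o(x)$. Call it \emph{selected} if it is open and no proper ancestor is open. Hire the owners of the selected nodes and pay critical bids.

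\subsection{Mechanism Analysis}
\begin{lemma}
\label{lem:order}
Step 2 is well defined, and each user owns at most $2C_1l^4$ nodes of depth $l$.
\end{lemma}
\begin{proof}
Let $\kappa_l(i)$ count the distinct sets $N_j\cap V'$ of size $l$ that contain $i$. By Proposition \ref{prop:disk}(a), $\sum_{i\in V'}\kappa_l(i)\le C_1l^2|V'|$. So some user has $\sum_l\kappa_l(i)/l^4\le C_1\sum_ll^{-2}\le2C_1$, and this user can be placed. A node of depth $l$ owned by $i$ is a set $N_j\cap V'$ of size $l$ containing $i$, where $V'$ consists of $i$ and the users before it. This gives the bound.
\end{proof}

\begin{lemma}
\label{lem:diskmono}
Disk-DM is monotone and selects a cover. Its total payment is at most the sum of the offers at the selected nodes.
\end{lemma}
\begin{proof}
Every leaf is open. So the path of each task contains a selected node, whose owner covers the task.

Fix $(V,h)$ and lower the bid of user $i$. No offer increases. The owners along a path are distinct, so the offers at the nodes of $i$ do not change. Hence an open node of $i$ stays open, and its ancestors that were not open stay so. Thus every selected node of $i$ stays selected, and Step 3 is monotone.

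If $i$ would also win with a higher bid $b'_i$, then some node $x$ of $i$ is selected at that bid. So $b'_i\le o(x)$, and $x$ is selected at the actual bid too. Lemmas \ref{lem:compose} and \ref{lem:step1} complete the proof.
\end{proof}

\begin{lemma}
\label{lem:diskpay}
The total payment is at most $256\,C_1\OPT_{k+1}(b)$.
\end{lemma}
\begin{proof}
Put $\pi(x)=o(x)$ if $x$ is open. Otherwise let $\pi(x)$ be the sum of $\pi$ over the children of $x$. The selected offers add up to the sum of $\pi$ over the nodes of depth $1$. We claim that $\pi(x)\le w(x)$. This is clear if $x$ is open. If $x$ is not open and has depth $l$ and owner $i$, induction gives $\pi(x)\le s_lo(x)<s_lb_i\le w(x)$.

Let $B=\OPT_{k+1}(b)$, and let $M_l$ be the total weight at depth $l$. We show by downward induction that $M_l\le4C_1l^4s_lB$. There are at most $m$ leaves, and each has weight at most $mB$ by Lemma \ref{lem:step1}. So $M_k\le m^2B\le s_kB$. For $l<k$, Lemma \ref{lem:order} and $b(V)\le B$ give
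\[
M_l\le\frac{M_{l+1}}{s_l}+2C_1l^4s_lB\le4C_1(2l)^4\frac{s_l}{32}B+2C_1l^4s_lB=4C_1l^4s_lB.
\]
The payment is at most $M_1\le256\,C_1B$.
\end{proof}

Let $\alpha=\lceil256\,C_1C_2\rceil(k+1)$. Scaling an optimal $\alpha$-cover by $(k+1)/\alpha$ gives a fractional $(k+1)$-cover. By Proposition \ref{prop:disk}(b), $256\,C_1\OPT_{k+1}\le\OPT_\alpha$. With Lemmas \ref{lem:diskmono} and \ref{lem:diskpay}, this proves the following.

\begin{theorem}
\label{thm:disk}
In the offline disk model, Disk-DM is deterministic, truthful, individually rational and $O(\log\log m)$-frugal.
\end{theorem}

\section{Online Mechanism under General Set Model}
\label{sec:online}
\subsection{Mechanism Design}
For $0<\delta<1$ put $\ell=\lceil\ln(8m/\delta)\rceil$, $k=4096\,\ell$ and $\alpha=10k$. The mechanism \emph{Cover-OM} gives each user an independent uniform \emph{color} in $\{1,2\}$ and an independent uniform \emph{label} in $[0,1]$. A user is \emph{early} if $\hat a_i\le T/2$, and \emph{late} otherwise. Steps 1 and 2 are run at time $T/2$, separately for each color $\chi$.

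\textbf{Step 1 (scale).} Let $B_\chi$ be the least value of $\sum_ib_ix_i$ over the fractional $k$-covers supported on the early users of the \emph{other} color. If there is no such cover, put $B_\chi=0$. Let $\Lambda_\chi=B_\chi/(64\ell)$.

\textbf{Step 2 (simulation).} Start with a weight $y_j=1$ for each task, and write $\Phi=\sum_jy_j$. Scan the early users of color $\chi$ in increasing order of label. User $i$ gets the \emph{share} $r_i=y(S_i)/\Phi$ and the price $p_i=\Lambda_\chi r_i$. If $b_i\le p_i$, halve $y_j$ for all $j\in S_i$. Once $\Phi\le2^{-8\ell}$, the simulation \emph{stops}: the weights no longer change, and all further shares and prices are $0$.

A late user of color $\chi$ gets its share and price by the same rule, using the state of the simulation at the position of its label. It does not change the weights.

\textbf{Step 3 (offers).} A user with $\hat d_i\ge T/2$ is offered $p_i$ at time $\max\{\hat a_i,T/2\}$. Any other user is offered $0$ when it departs. A user wins, and is paid the offer, if its bid does not exceed the offer.

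Zhao et al. also ask for \emph{consumer sovereignty}: each user should win and be paid if it bids low enough. For this, fix in advance a \emph{floor} $\beta_i>0$ for each possible user identity, with sum at most an arbitrarily small $\beta$. In Step 3, raise any offer below $\beta_i$ to $\beta_i$.

\subsection{Mechanism Analysis}
The mechanism solves two linear programs and makes one pass over the early users, so it runs in polynomial time.

\begin{lemma}
\label{lem:ontruth}
With or without floors, Cover-OM is universally truthful in costs and in arrival and departure times.
\end{lemma}
\begin{proof}
Fix the colors, the labels and the other users' reports, and let $i$ have color $\chi$. The scale $\Lambda_\chi$ depends only on reports of the other color. The state at the label of $i$ depends only on $\Lambda_\chi$ and on reports of users with smaller labels. So $p_i$ does not depend on anything that $i$ reports, including whether it is early. Reporting a shorter stay can only lower its offer. For a given offer, bidding the true cost is optimal and gives nonnegative utility.
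\end{proof}

\begin{lemma}
\label{lem:onfrugal}
Suppose an $\alpha$-cover exists and the reports are honest. With probability at least $1-\delta$, the late users with $c_i\le p_i$ form a cover, and $\sum_{i:\,c_i\le p_i}p_i\le\OPT_\alpha(c)$.
\end{lemma}
The proof is in Appendix C. The two lemmas give the following.

\begin{theorem}
\label{thm:online}
In the online model, Cover-OM runs in polynomial time, is universally truthful in costs and times, and is $(O(\log(m/\delta)),\delta)$-frugal for $\delta\le1/2$. With floors it also has consumer sovereignty, and its payment bound grows by the additive amount $\beta$.
\end{theorem}

\section{Lower Bounds}
\label{sec:lower}
\subsection{Lower Bound under General Set Model}
Recall that $q=1-1/e$. We show that a mechanism that hires more than a fraction $q$ of the users can be made to pay more than the cost of all of them. We then build instances in which every cover is that large.

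Draw the costs independently from the distribution of \cite{AGN}, whose distribution function on $[0,1]$ is $G(y)=1/(e-(e-1)y)$. It has an atom of mass $1/e$ at zero.

\begin{lemma}
\label{lem:bayes}
Let a mechanism be truthful and individually rational in expectation, with winner set $W$ and total payment $\Pi$. For these costs, $\E[\Pi-c(\mathcal U)]\ge\E|W|/q-n$.
\end{lemma}
\begin{proof}
We have $\E c_i=\int_0^1(1-G)=1-1/(eq)$. Also $yG(y)=(G(y)-1/e)/q$, so $(yG(y))'=G'(y)/q$. Let $x(y)$ be the probability that $i$ wins with cost $y$. By Proposition \ref{prop:myerson}, its expected payment is at least
\[
\int_0^1x(y)\big(yG'(y)+G(y)\big)\,dy=\frac1q\int_0^1x(y)G'(y)\,dy\ge\frac{\Pr[i\in W]-1/e}{q}.
\]
Subtract $\E c_i$ and sum over the users.
\end{proof}

\begin{lemma}
\label{lem:hyper}
Let $\alpha\ge60$, $\eta\in\{0,1/4\}$ and $m\ge\alpha^2(1/e-\eta-1/\alpha)^{-\alpha}$. There is an instance with $m$ tasks and $n=\alpha^2$ users in which every $N_j$ has size $\alpha$ and every cover has more than $(q+\eta)n$ users.
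\end{lemma}
\begin{proof}
Choose the sets $N_j$ independently and uniformly among the $\alpha$-subsets of $\mathcal U$. A fixed set $D$ with $|D|\ge(1/e-\eta)n$ contains $N_j$ with probability at least $((|D|-\alpha)/n)^\alpha\ge n/m$. The probability that some such $D$ contains no $N_j$ is at most $2^ne^{-n}<1$. The complement of a cover contains no $N_j$, so the claim follows.
\end{proof}

For $\alpha\ge60$ we have $(1-e/\alpha)^\alpha\ge e^{-3}$, so Lemma \ref{lem:hyper} applies with $\eta=0$ whenever $m\ge\alpha^2e^{\alpha+3}$. On that instance, any mechanism that always selects a cover has $\E\Pi>\E c(\mathcal U)\ge\E\,\OPT_\alpha$ by Lemma \ref{lem:bayes}. It is therefore not $\alpha$-frugal in expectation. Take $m=\Delta$ and $\alpha=\lfloor\ln\Delta-2\ln\ln\Delta-3\rfloor$, and combine this with Theorem \ref{thm:general}.

\begin{theorem}
For large $\Delta$, every offline mechanism that is $\alpha$-frugal in expectation in the general set model has $\alpha>\ln\Delta-2\ln\ln\Delta-3$. Hence the optimal frugality ratio is $(1+o(1))\ln\Delta$, both for deterministic mechanisms and in expectation.
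\end{theorem}

\subsection{Lower Bound under Disk Model}
\begin{lemma}
\label{lem:tree}
For each $\alpha\ge1$ there is an interval instance with at most $4^{\alpha2^\alpha}$ tasks that has an $\alpha$-cover and on which no mechanism is $\alpha$-frugal in expectation.
\end{lemma}
\begin{proof}
Build a rooted tree of depth $\alpha$ with $n_l$ nodes at depth $l$. Start from $n_0=1$, and give each node of depth $l-1$ exactly $D_l=4^\alpha n_{l-1}$ children. Then $n_l=4^\alpha n_{l-1}^2$, so $n_\alpha=4^{\alpha(2^\alpha-1)}$. The tasks are the leaves, placed on a line from left to right. Each node other than the root is a user and covers the interval of leaves in its subtree. Every task has $\alpha$ users.

Independently, each user of depth $l$ is \emph{expensive} with probability $1/D_l$. Its cost is then $1/D_l$, and otherwise it is $0$. Thus
\[
\E\,\OPT_\alpha\le\sum_{l=1}^\alpha\frac{n_l}{D_l^2}=\sum_{l=1}^\alpha\frac{n_{l-1}}{D_l}=\alpha4^{-\alpha}.
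\]

Suppose a user of depth $l$ wins with probability $x$ when it is expensive. Individual rationality makes its expected payment at least $x/D_l$ in that case. Truthfulness gives the same bound when its cost is $0$. But $x/D_l$ is the probability that it is expensive and wins. So the expected total payment is at least the expected number of expensive winners.

Every internal node has an expensive child with probability at least $1-1/e>1/2$. Descending from the root, we find a task whose users are all expensive with probability at least $2^{-\alpha}$. One of those users must win. The expected payment is therefore at least $2^{-\alpha}>\alpha4^{-\alpha}$.
\end{proof}

Tasks can be duplicated to reach any larger $m$. With Theorem \ref{thm:disk}, we obtain the following.

\begin{theorem}
For disks, and also for intervals, the optimal offline frugality ratio is $\Theta(\log\log m)$, both for deterministic mechanisms and in expectation.
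\end{theorem}

\subsection{Lower Bound under Online Model}
\begin{lemma}
\label{lem:onlower}
If $\delta<1/5$, every $(\alpha,\delta)$-frugal online mechanism for the general set model has $\alpha=\Omega(\log m)$ and $\alpha\ge\frac12\log_2\frac1{2\delta}$.
\end{lemma}
\begin{proof}
Let every user depart when it arrives. For the first bound it suffices to rule out $\alpha\ge60$ with $m\ge\alpha^210^\alpha$. In that case Lemma \ref{lem:hyper} applies with $\eta=1/4$. Draw the costs from $G$ and truncate each payment at $1$. For fixed coins and arrival times each user faces a threshold price, so truncation preserves truthfulness and individual rationality on $[0,1]$. Let $\Pi$ be the truncated total payment. By Lemma \ref{lem:bayes}, the quantity
\[
\Pi-c(\mathcal U)-|W|/q+n
\]
has nonnegative mean. It is always at most $n$, since $\Pi\le|W|$. It is at most $-n/4$ when the mechanism selects a cover and pays at most $\OPT_\alpha$. Hence $\delta-(1-\delta)/4\ge0$, which contradicts $\delta<1/5$.

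For the second bound, let every user cover all tasks. Suppose first that there are just $\alpha$ users, each of cost $1$. They all arrive by time $T/2$ with probability $2^{-\alpha}$. So the mechanism hires someone by that time with probability at least $2^{-\alpha}-\delta$. Now add $\alpha$ users of cost $0$, so that $\OPT_\alpha=0$. Independently, with probability $2^{-\alpha}$, they all arrive after $T/2$, and until then the mechanism behaves as before. Hiring a user of cost $1$ is now a failure. Thus $\delta\ge2^{-\alpha}(2^{-\alpha}-\delta)$, which gives $2\delta\ge4^{-\alpha}$.
\end{proof}

With Theorem \ref{thm:online}, this settles the online order.

\begin{theorem}
For $0<\delta<1/5$, the least $\alpha$ for which the online general set model has an $(\alpha,\delta)$-frugal mechanism is $\Theta(\log(m/\delta))$.
\end{theorem}

\section{Related Work}
\label{sec:related}
\subsection{Frugal and Budget Feasible Mechanisms}
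The benchmark and the open problem come from Zhao, Ma and Liu \cite{ZML}, who build on Singer and Mittal \cite{SM}. Both papers treat interchangeable tasks. Xu et al. \cite{FIMI} report a constant frugality guarantee for covering a time window. Lemma \ref{lem:tree} shows that no such guarantee is possible for the benchmark $\OPT_\alpha$ on arbitrary intervals.

The classical theory of frugality compares the payment with a multiple of a second-best solution or of an equilibrium price \cite{AT,Talwar,KKT,EGG,CEGP,KSM}. Its ratios can be polynomial. For vertex cover on triangle-free graphs, the optimal ratio is the largest eigenvalue of the graph \cite{CEGP}, which is at least the square root of the maximum degree. Pruning to a cheapest redundant solution, as in our Step 1, is taken from this line of work \cite{KKT,CEGP,KSM}.

Budget feasible mechanisms \cite{Singer} start from a given budget and obtain a fraction of the best value, so they need not complete every task. Constant fractions are known for monotone submodular values even with online posted prices \cite{CFPT}. Anari, Goel and Nikzad \cite{AGN} found the optimal fraction $1-1/e$ for one additive objective in a large market. The function $\varphi$ and the distribution $G$ are rescaled forms of their allocation rule and their hard distribution. Our additions are the caps, the weights \eqref{eq:g} and Lemma \ref{lem:mono}, which handle many overlapping constraints with few users each.

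Derandomizing an auction by choosing each user's price as a function of the other bids goes back to Aggarwal et al. \cite{AFGHIS}. Ben-Zwi, Newman and Wolfovitz \cite{BNW} used the local lemma for this purpose. Step 4 of Cover-DM follows their idea.

\subsection{Geometric and Online Covering}
The ordering in Disk-DM is adapted from quasi-uniform sampling \cite{Var,CGKS}, which Bansal and Pruhs \cite{BP} extended to multicovers. Those algorithms minimize cost and do not involve payments.

Cover-OM combines several known devices. Exponential weights for random-order linear programs appear in \cite{AD,GM}. Pricing by a simulation on a sample appears in \cite{KP}, and letting each half of the users set the scale for the other appears in \cite{GHKSW}. Making offers to sampled users who are still present, to obtain time-truthfulness, follows \cite{HKP}. In random-order set cover as studied in \cite{GKL}, the tasks arrive online and the costs are known. Here the users arrive online and their costs are private.

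\section{Conclusions and Future Work}
\label{sec:concl}
Offline, about $\ln\Delta$ users per task are necessary and sufficient for a truthful crowdsourcer to complete every task within the benchmark of Zhao, Ma and Liu. A constant ratio is thus possible when each user covers a bounded number of tasks. For disks and intervals the offline ratio is $\Theta(\log\log m)$. With uniformly random arrivals and failure probability $\delta<1/5$, the ratio for general sets is $\Theta(\log(m/\delta))$.

We do not know whether $(1+o(1))\ln\Delta$ can be achieved in polynomial time. The constants in our bounds are large and have not been optimized. Zhao et al. also ask about reaching a target value of a submodular function, which we have not addressed.

\begin{thebibliography}{99}
\bibitem{ZML} D. Zhao, H. Ma, and L. Liu, ``Frugal online incentive mechanisms for crowdsourcing tasks truthfully,'' arXiv:1404.2399, 2014.
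\bibitem{Myerson} R. Myerson, ``Optimal auction design,'' \emph{Math. Oper. Res.}, 1981.
\bibitem{CEGP} N. Chen, E. Elkind, N. Gravin, and F. Petrov, ``Frugal mechanism design via spectral techniques,'' \emph{FOCS}, 2010.
\bibitem{KSM} D. Kempe, M. Salek, and C. Moore, ``Frugal and truthful auctions for vertex covers, flows, and cuts,'' \emph{FOCS}, 2010.
\bibitem{AGN} N. Anari, G. Goel, and A. Nikzad, ``Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets,'' \emph{FOCS}, 2014.
\bibitem{Sharir} M. Sharir, ``On $k$-sets in arrangements of curves and surfaces,'' \emph{Discrete Comput. Geom.}, 1991.
\bibitem{CGKS} T. Chan, E. Grant, J. K\"onemann, and M. Sharpe, ``Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling,'' \emph{SODA}, 2012.
\bibitem{BP} N. Bansal and K. Pruhs, ``Weighted geometric set multi-cover via quasi-uniform sampling,'' \emph{ESA}, 2012.
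\bibitem{SM} Y. Singer and M. Mittal, ``Pricing mechanisms for crowdsourcing markets,'' \emph{WWW}, 2013.
\bibitem{FIMI} J. Xu, J. Fu, D. Yang, L. Xu, L. Wang, and T. Li, ``FIMI: A constant frugal incentive mechanism for time window coverage in mobile crowdsensing,'' \emph{J. Comput. Sci. Technol.}, 32(5):919--935, 2017.
\bibitem{AT} A. Archer and \'E. Tardos, ``Frugal path mechanisms,'' \emph{SODA}, 2002.
\bibitem{Talwar} K. Talwar, ``The price of truth: Frugality in truthful mechanisms,'' \emph{STACS}, 2003.
\bibitem{KKT} A. Karlin, D. Kempe, and T. Tamir, ``Beyond VCG: Frugality of truthful mechanisms,'' \emph{FOCS}, 2005.
\bibitem{EGG} E. Elkind, L. Goldberg, and P. Goldberg, ``Frugality ratios and improved truthful mechanisms for vertex cover,'' \emph{EC}, 2007.
\bibitem{Singer} Y. Singer, ``Budget feasible mechanisms,'' \emph{FOCS}, 2010.
\bibitem{CFPT} A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias, ``A competitive posted-price mechanism for online budget-feasible auctions,'' arXiv:2502.18265, 2025.
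\bibitem{AFGHIS} G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan, ``Derandomization of auctions,'' \emph{STOC}, 2005.
\bibitem{BNW} O. Ben-Zwi, I. Newman, and G. Wolfovitz, ``Hats, auctions and derandomization,'' \emph{Random Struct. Algorithms}, 2015.
\bibitem{Var} K. Varadarajan, ``Weighted geometric set cover via quasi-uniform sampling,'' \emph{STOC}, 2010.
\bibitem{AD} S. Agrawal and N. Devanur, ``Fast algorithms for online stochastic convex programming,'' \emph{SODA}, 2015.
\bibitem{GM} A. Gupta and M. Molinaro, ``How the experts algorithm can help solve LPs online,'' \emph{Math. Oper. Res.}, 2016.
\bibitem{KP} N. Korula and M. P\'al, ``Algorithms for secretary problems on graphs and hypergraphs,'' \emph{ICALP}, 2009.
\bibitem{GHKSW} A. Goldberg, J. Hartline, A. Karlin, M. Saks, and A. Wright, ``Competitive auctions,'' \emph{Games Econ. Behav.}, 2006.
\bibitem{HKP} M. Hajiaghayi, R. Kleinberg, and D. Parkes, ``Adaptive limited-supply online auctions,'' \emph{EC}, 2004.
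\bibitem{GKL} A. Gupta, G. Kehne, and R. Levin, ``Random order set cover is as easy as offline,'' arXiv:2111.06842, 2021.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{AS} N. Alon and J. Spencer, \emph{The Probabilistic Method}, Wiley, Chapter 5.
\end{thebibliography}

\section*{APPENDIX}
\subsection*{A. Proof of Lemma \ref{lem:weights}}
Part (a) is immediate from \eqref{eq:g}.

For (b), the case $u=0$ is trivial. If $u\ge1$ and $k-u\ge\theta u$, then \eqref{eq:g} gives $\theta ug_{u-1}\le(k-u)g_u$. Otherwise all ratios in \eqref{eq:g} from index $u$ onward equal $1$. Then $g_{u-1}=\gamma$ and $\theta ug_{u-1}\le k\gamma$.

For (c), first ignore the upper limit $1/\varepsilon$ in \eqref{eq:g}. The product of the ratios would then be at least
\[
\max_{0\le r<k}\ \prod_{u=1}^r\frac{k-u}{\theta u}=\max_{0\le r<k}\binom{k-1}{r}\theta^{-r}\ge\frac{(1+1/\theta)^{k-1}}k.
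\]
Since $1+1/\theta\ge e/(1+18(e-1)\varepsilon)$, we have $\ln(1+1/\theta)\ge1-31\varepsilon$. Put $A=\varepsilon k/\theta\le2\varepsilon k$. Imposing the upper limit lowers the logarithm of the product by at most
\[
\sum_{1\le u\le A}\ln\frac Au\le\int_0^A\ln\frac Au\,du=A.
\]
Hence $\ln(g_0/\gamma)\ge k-1-33k^{3/4}-\ln k$. By \eqref{eq:k}, $\ln\gamma\ge-k+34k^{3/4}-\frac54\ln k$. Adding these gives $\ln g_0\ge k^{3/4}-1-\frac94\ln k$, which is at least $5\ln k$ for large $k$. \qed

\subsection*{B. Proof of Lemma \ref{lem:round}}
Users with cap $0$ have critical bid $0$, so we consider only the remaining users and tasks. Choose the thresholds of all lines independently and uniformly from $[0,1)$.

\emph{A bound on each payment.} Fix a grid vector $v$, and write $\omega_i=\omega(i,v_{-i})$. Suppose $i$ wins. Its critical bid is the largest grid value $v'_i\ge v_i$ at which it wins. The corresponding rejection probability satisfies $z'_i\le\omega_i<1$. By Lemma \ref{lem:mono}, or by \eqref{eq:foc} if $v'_i=v_i$, we get $v'_i\le\rho_i\varphi(\omega_i)$. So the payment to $i$ is at most
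\[
Y_i=\rho_i\,\varphi(\omega_i)\,\mathbf 1[\omega_i\ge z_i].
\]
For fixed $v$ the $Y_i$ are independent, with $0\le Y_i\le\rho_i$ and $\E Y_i\le\rho_i(1-z_i)$. Direct integration gives
\[
\int_\zeta^1\varphi=\frac{1-\zeta+e^{-1}-e^{-\zeta}}q=\varphi(\zeta)+\frac{1-\zeta}{e-1}-\zeta.
\]
Using \eqref{eq:foc} and summing over the users, we obtain
\begin{equation}
\label{eq:mean}
\sum_i\E Y_i\le\min\Big\{X,\ v(V)+\frac X{e-1}-Z\Big\}.
\end{equation}

\emph{Bad events.} For each grid vector $v$ we define two kinds of bad events.
\begin{itemize}
\item For each task $j$, the event that no user of $V_j$ wins. Its probability is $\prod_{l\in V_j}z_l$.
\item Sort the users by decreasing $\rho_i$ and cut the list into blocks of size $s=\lfloor\varepsilon k\rfloor$, the last possibly shorter. For a block $I$ with largest price $\rho_I$, the event that $\sum_{i\in I}(Y_i-\E Y_i)>\varepsilon s\rho_I$. By Hoeffding's inequality \cite{Hoeffding}, its probability is at most $e^{-2\varepsilon^2s}$, which is at most $k^{-5}$ for large $k$.
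\end{itemize}

We use the following form of the local lemma \cite{AS}. Let finitely many events be determined by independent variables. Suppose that for each event, the events that share a variable with it, itself included, have total probability at most $1/4$. Then with positive probability no event occurs. This is the general local lemma with each weight equal to twice the probability of its event.

Each bad event depends on at most $k$ thresholds, and each line passes through $k^2$ grid vectors. At any one of these, the bad events that involve the line have total probability at most $2k^{-5}$. Indeed, Lemma \ref{lem:prices}(c) bounds the task events, and there is one block event. Since $k\cdot k^2\cdot2k^{-5}\le1/4$, some choice of thresholds avoids all bad events at all grid vectors. Fix such a choice. The winners then always form a cover.

\emph{The total payment.} Let $b$ round up to $v$, and put $B_0=\max\{b(V),h(V)/\Gamma\}$. By \eqref{eq:k} we have $\Gamma\le e^k$, so for large $k$ the lowest grid value of user $i$ is at most $\varepsilon h_i/\Gamma$. Hence $v_i\le(1+\varepsilon)b_i+\varepsilon h_i/\Gamma$ and $v(V)\le(1+2\varepsilon)B_0$. Lemma \ref{lem:prices}(a) gives $Z\le(1+2\varepsilon)B_0$ and $X\le(e-1)(1+3\varepsilon)B_0$. Thus $P\le3B_0$ for large $k$.

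For the first block, $s\rho_I\le P$ by Lemma \ref{lem:prices}(b). For each later block, $s\rho_I$ is at most the sum of the prices in the preceding block. So $\sum_Is\rho_I\le2P\le6B_0$. Since no block event occurs,
\[
\sum_iY_i\le\sum_i\E Y_i+6\varepsilon B_0.
\]
Lemma \ref{lem:prices}(a) also gives $X/(e-1)-Z\le\varepsilon B_0-18\varepsilon X$. Substituting in \eqref{eq:mean},
\[
\sum_iY_i\le\min\big\{X+6\varepsilon B_0,\ (1+9\varepsilon)B_0-18\varepsilon X\big\}.
\]
If $X\le B_0/2$, the first expression is at most $B_0$. Otherwise the second is. \qed

\subsection*{C. Proof of Lemma \ref{lem:onfrugal}}
We use one tail bound. Let $\xi_1,\xi_2,\dots$ be a finite sequence of variables in $[0,1]$, and let $M$ be the sum of their conditional means given the past. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\E\exp(M/2-\sum_t\xi_t)\le1$. Hence
\begin{equation}
\label{eq:tail}
\sum_t\xi_t>M/2-\ell\qquad\text{except with probability at most }e^{-\ell}.
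\end{equation}
The same holds for a sample drawn without replacement, with $M$ the expected sum. This is because its exponential moments are at most those of a sample with replacement \cite[Theorem 4]{Hoeffding}. We apply \eqref{eq:tail} a total of $5m+3\le8m$ times, so all the conclusions below hold together with probability at least $1-\delta$.

Call user $i$ \emph{willing} if $c_i\le p_i$. A willing early user multiplies $\Phi$ by $1-r_i/2$, which lies between $1/2$ and $e^{-r_i/2}$. The value of $\Phi$ starts at $m$ and stays above $2^{-8\ell-1}$. So for each color we always have
\begin{equation}
\label{eq:shares}
\sum_{i\text{ early and willing}}r_i\le2\ln(2m)+16\ell\ln2\le14\ell.
\end{equation}

\emph{The scales ($2m$ applications).} Let $O$ be an optimal $\alpha$-cover and $x$ an optimal fractional $k$-cover of the whole instance. A user is early and has a given color with probability $1/4$. By \eqref{eq:tail}, for each color the early users of $O$ with that color cover every task more than $\alpha/8-\ell\ge k$ times. These two sets of users are disjoint. Therefore
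\begin{equation}
\label{eq:scales}
B_1+B_2\le\OPT_\alpha(c)\qquad\text{and}\qquad B_1\ge\sum_ic_ix_i.
\end{equation}

\emph{The simulation of color 1 stops ($2m+1$ applications).} Let $A$ be the set of early users of color 1, and let $s=|A|$. By \eqref{eq:tail}, $x(A\cap N_j)>k/8-\ell=511\ell$ for all $j$. Condition on colors and arrival times for which this and \eqref{eq:scales} hold. The labels put $A$ in uniformly random order. Let $A_t$ be the set of users in positions $t,\dots,s$. The set $A_{\lceil s/2\rceil}$ is a uniform sample of at least half of $A$. By \eqref{eq:tail},
\[
x(A_t\cap N_j)\ge126\ell\qquad\text{for all $j$ and all }t\le\lceil s/2\rceil.
\]

For $t\le\lceil s/2\rceil$, let $\xi_t$ be the share of the $t$-th user if that user is willing, and $0$ otherwise. Suppose the simulation has not stopped before position $t$ and $A_t$ satisfies the last display. Compute shares and willingness for all users of $A_t$ from the current weights. Then
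\[
\sum_{i\in A_t}x_ir_i=\sum_j\frac{y_j}\Phi\,x(A_t\cap N_j)\ge126\ell.
\]
Unwilling users contribute at most $64\ell$ to this sum. If $\Lambda_1>0$, this follows from $r_i<c_i/\Lambda_1$ and \eqref{eq:scales}. If $\Lambda_1=0$, then \eqref{eq:scales} shows that every user with $x_i>0$ has cost $0$ and is willing. The next user is uniform in $A_t$ and $x_i\le1$, so the conditional mean of $\xi_t$ is at least $62\ell/s$.

If the simulation never stopped, we would have $M\ge31\ell$, and \eqref{eq:tail} would give $\sum_t\xi_t>14\ell$. This contradicts \eqref{eq:shares}. So the simulation stops. Every weight has then been halved at least $8\ell$ times, so every task has at least $8\ell$ willing users of color 1.

\emph{From early users to all users ($m+2$ applications).} We now expose the randomness in a different order, without the previous conditioning. Fix a color $\chi$, all colors and labels, and the arrival times of the other color. This fixes $\Lambda_\chi$. Reveal whether each user of color $\chi$ is early, in increasing order of label. A user's share and willingness are determined before its own arrival time is revealed, and it is early with probability $1/2$.

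Let $\Sigma_\chi$ be the sum of the shares of all willing users of color $\chi$. Apply \eqref{eq:tail} to the shares of the willing early users, for which $M=\Sigma_\chi/2$. With \eqref{eq:shares} this gives $\Sigma_\chi/4-\ell<14\ell$, so $\Sigma_\chi<64\ell$. By \eqref{eq:scales},
\[
\sum_{i\text{ willing}}p_i=\Lambda_1\Sigma_1+\Lambda_2\Sigma_2\le B_1+B_2\le\OPT_\alpha(c).
\]

Finally, for each task $j$ apply \eqref{eq:tail} to the number of willing late users of color 1 in $N_j$. Here $M$ is half the number of willing users of color 1 in $N_j$, so $M\ge4\ell$ whenever the simulation stops. The number of willing late users in $N_j$ then exceeds $\ell>0$. Hence the willing late users form a cover. \qed

\end{document}
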